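# CROSS-VALIDATED ADDITIVE REGRESSION SPLINES WITH DEPENDENT IRRELEVANT REGRESSORS: LIMIT LAWS AND EXACT REMOVAL

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study additive regression splines with kernel-weighted categorical regressors when degrees, knots and bandwidths are all chosen by leave-one-out cross-validation. Ma and Racine (2013) state that this choice removes irrelevant regressors that are independent of the other variables, and they conjecture that conditional independence suffices. We derive the limit law of the parameters chosen for irrelevant continuous regressors, which shows that the statement fails for them. We also find the limits of the bandwidths under dependence. For categorical regressors the conjecture holds in smooth homoscedastic models and can fail under heteroscedasticity. A charge for each retained regressor repairs both defects: with probability tending to one, and without any independence assumption, the resulting fit is identical to the cross-validated fit on the relevant regressors alone. Under further regularity, a charge $a_n/n\to0$ per continuous regressor achieves this if and only if $a_n\to\infty$.

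**Key words and phrases:** B-spline, categorical kernel, cross-validation, oracle property, variable selection.

## 1. Introduction

Additive splines estimate a function of several variables at the univariate rate (Stone (1985)), and kernel weights let them accommodate categorical regressors (Ma, Racine, and Yang (2015)). A user must still decide which regressors to keep and how much to smooth each one. It is attractive to make both decisions with one criterion.

Ma and Racine (2013), henceforth MR, propose leave-one-out cross-validation for this purpose, following the kernel regression results of Hall, Li, and Racine (2007). Their Theorem 1 states that irrelevant regressors are removed asymptotically, and that relevant ones are smoothed as if the others were absent. It assumes that the irrelevant regressors are independent of the response and the relevant regressors jointly. They leave the case of conditional independence open.

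Three lines of work bear on this problem. First, cross-validation over discrete families of linear estimators is asymptotically loss optimal (Li (1987), Andrews (1991)), but loss optimality cannot detect a few superfluous coefficients. Second, in finite-dimensional models, cross-validation and AIC overfit with positive probability (Shibata (1976), Shao (1993)), while diverging penalties are consistent (Nishii (1984)). Ouyang, Li, and Racine (2009) treat the related case of purely categorical kernel regression. Third, additive components can be selected consistently by BIC (Huang and Yang (2004), Lian (2011)) or by group penalties (Xue (2009), Huang, Horowitz, and Wei (2010)). These last results take the spline dimension $K$ to be deterministic, and BIC charges of order $K\log n/n$ per regressor.

Here all smoothing parameters are chosen from the data. We prove the following.

1. A charge per retained regressor gives exact removal, and exact agreement with the fit that knows the relevant regressors. No independence is needed (Theorem 1).
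2. Ordinary cross-validation is loss optimal under dependence. Its bandwidths for irrelevant categorical regressors approach the minimizers of an explicit function, which need not correspond to removal (Theorem 2).
3. The parameters of irrelevant continuous regressors have an explicit limit law that is not concentrated on removal, so Theorem 1(i) of MR is incorrect as stated. The law gives the sharp size of the charge (Theorem 3).
4. The parameters of the relevant regressors have explicit first-order limits (Theorem 4).

Section 2 gives the model, and Section 3 the estimator, conditions and results. Section 4 works out two examples and Section 5 concludes. Proofs are in the Appendix.

## 2. Model

Let $U=(X,Z)$, where $X\in[0,1]^q$ and $Z$ takes values in a product $\mathcal D$ of $r$ finite sets, each with at least two elements. For any vector indexed by regressors, a bar denotes the first $q_1\ge1$ continuous or first $r_1\ge0$ categorical coordinates, and a tilde denotes the rest. We observe $n$ independent copies $(Y_i,U_i)$ of $(Y,U)$, where

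$$Y=g(U)+e,\qquad E(e\mid U)=0,\qquad g(x,z)=\sum_{l=1}^{q_1}g_l(x_l,\bar z).\tag{2.1}$$

Write $\sigma^2(U)=E(e^2\mid U)$. The user does not know which regressors are relevant.

In (2.1), irrelevance means only that $(\tilde X,\tilde Z)$ is absent from the conditional mean. MR assume in addition that

$$(\tilde X,\tilde Z)\ \text{is independent of}\ (Y,\bar X,\bar Z).\tag{2.2}$$

We use (2.2) only where we say so.

## 3. Estimation Methods

Let $S(N,m)$ be the splines of degree $m$ on $[0,1]$ with $N$ equally spaced simple interior knots. For $\alpha=(\alpha_l)_{l\le q}$ with $\alpha_l=(N_l,m_l)$, let $S_\alpha$ consist of the sums $\sum_l s_l(x_l)$ with $s_l\in S(\alpha_l)$. Put

$$d_l=N_l+m_l,\qquad K=\dim S_\alpha=1+\sum_l d_l,\qquad \tilde d=\sum_{l>q_1}d_l,\qquad \bar K=K-\tilde d.$$

For $\lambda\in[0,1]^r$, let $L(z',z)=\prod_s\lambda_s^{1(z_s'\ne z_s)}$. With $\theta=(\alpha,\lambda)=(\bar\alpha,\tilde\alpha,\bar\lambda,\tilde\lambda)$, the estimator is

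$$\hat g_\theta(\cdot,z)=\arg\min_{s\in S_\alpha}\sum_{i=1}^n\{Y_i-s(X_i)\}^2L(Z_i,z).$$

MR centre and scale their basis using the unknown conditional density of $X_l$ given $Z$. We use a basis free of $z$. The two estimators agree whenever each $X_l$ is independent of $Z$, as in MR's simulations and in both examples of Section 4.

Regressor $X_l$ is removed when $\alpha_l=0$, and $Z_s$ is removed when $\lambda_s=1$. Let $CV(\theta)=n^{-1}\sum_i\{Y_i-\hat g_{\theta,-i}(U_i)\}^2$ be the leave-one-out criterion, set to $\infty$ if a fit is not unique. Let $\hat\theta$ minimize

$$nCV(\theta)+a_nJ(\alpha)+a_n'J'(\lambda),\qquad J(\alpha)=\#\{l:\alpha_l\ne0\},\quad J'(\lambda)=\#\{s:\lambda_s<1\},\tag{3.1}$$

over the set $\Theta_n$ in (C4) below. Throughout, $a_n,a_n'\ge0$ and $a_n+a_n'=o(n)$. MR's procedure is the case $a_n=a_n'=0$.

Let $\Theta_n^0=\{\theta\in\Theta_n:\tilde\alpha=0,\ \tilde\lambda=1\}$. We say that (3.1) has the *oracle property* if, with probability tending to one, its minimizers are exactly the minimizers of $CV$ over $\Theta_n^0$.

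Norms and inner products of functions refer to the law of $U$. Let $(A_\theta h)(\cdot,z)$ minimize $E[\{h(U)-s(X)\}^2L(Z,z)]$ over $s\in S_\alpha$, and let $\Sigma$ be multiplication by $\sigma^2$. The leading squared bias plus variance, multiplied by $n$, is

$$\rho(\theta)=n\|A_\theta g-g\|^2+\operatorname{tr}(A_\theta\Sigma A_\theta^*),\qquad \rho_n=\min_{\Theta_n}\rho .$$

Write $\lambda^*$ for the vector with $\bar\lambda=0$ and $\tilde\lambda=1$. The basic conditions are as follows.

(C1) *Each $g_l(\cdot,\bar z)$ is Lipschitz.*

(C2) *The joint density $f(x,z)$ of $U$ is bounded away from zero and infinity.*

(C3) *The function $\sigma^2$ is bounded away from zero, and $E(|e|^{2+\delta}\mid U)$ is bounded for some $\delta>0$.*

(C4) *The set $\Theta_n$ consists of all $\theta$ with $0\le m_l\le M$, $0\le N_l\le N_n^+$ and $\lambda\in[0,1]^r$. Here $M\ge1$ is fixed and $n^{1/3}\le N_n^+\le n^{1-c}$ for some $c>0$.*

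(C5) *Along any sequence with $\|A_\theta g-g\|\to0$, one has $\bar\lambda\to0$ and $N_l\to\infty$ for $l\le q_1$.*

Conditions (C1)–(C3) follow from MR's conditions of the same names, and (C5) is their identification condition. Condition (C4) specifies the search range.

**Theorem 1.** *Under (C1)–(C5), if $\min(a_n,a_n')/n^{1/3}\to\infty$, then (3.1) has the oracle property.*

For example, $a_n=a_n'=\sqrt n$ works without knowledge of the smoothness of $g$. The irrelevant bandwidths then equal one, rather than merely tending to one. The relevant parameters equal those that cross-validation selects when the irrelevant regressors are absent.

Finer results use one or both of the following conditions.

(C6) *In (C3), $\delta\ge1$. For some $c,C>0$, $\rho_n=O(n^{1/3-c})$ and $\|A_\theta g-g\|\ge c(K^{-C}+|\bar\lambda|)$ for all $\theta$.*

(C7) *With $p=M+1$, $g_l(\cdot,\bar z)\in C^p[0,1]$ and $E\{g_l^{(p)}(X_l,\bar Z)^2\}>0$ for $l\le q_1$. Also $f$ is Lipschitz in $x$ and $\sigma$ is continuous.*

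Condition (C6) is a quantitative form of identification. Given (C1)–(C4), (C7) and $\delta\ge1$, both (C5) and (C6) hold automatically if $r_1=0$, or if $r_1=1$ and $g$ depends on $z_1$. This is shown after Lemma A.5.

Under (C7), with $\mathsf B_{2k}$ the Bernoulli numbers, define

$$\kappa_l(k)=\frac{|\mathsf B_{2k}|}{(2k)!}E\{g_l^{(k)}(X_l,\bar Z)^2\},$$

$$v_l(\lambda)=\sum_z\int_0^1P(Z=z\mid X_l=x)\,\frac{E\{L^2(Z,z)\sigma^2(U)\mid X_l=x\}}{[E\{L(Z,z)\mid X_l=x\}]^2}\,dx,$$

$$\gamma_l(\tilde\lambda)=\Big\{\frac{2p\,\kappa_l(p)}{v_l(0,\tilde\lambda)}\Big\}^{1/(2p+1)},\qquad \Psi(\tilde\lambda)=\sum_{l\le q_1}\gamma_l(\tilde\lambda)\,v_l(0,\tilde\lambda),\qquad k_n=n^{1/(2p+1)}.$$

**Theorem 2.** *Assume (C1)–(C5) and $a_n=a_n'=0$.*

*(i) If $\rho_n\ge n^c$ for some $c>0$ and all large $n$, then $\|\hat g_{\hat\theta}-g\|^2/\inf_{\Theta_n}\|\hat g_\theta-g\|^2\to1$ in probability.*

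*(ii) Under (C7), $\rho_n/k_n\to\{1+1/(2p)\}\min\Psi$, and $P(\hat m_l=M)\to1$ for $l\le q_1$. Moreover, at $\theta=\hat\theta$, in probability,*

$$\operatorname{dist}(\tilde\lambda,\arg\min\Psi)\to0,\qquad N_l/k_n-\gamma_l(\tilde\lambda)\to0\ \ (l\le q_1),\qquad \bar\lambda\to0,\qquad \tilde d/k_n\to0.$$

*(iii) If $E(e^2\mid X_l,Z)$ does not depend on $\tilde Z$ for any $l\le q_1$, then in (ii) $\arg\min\Psi=\{1\}$.*

Part (iii) covers homoscedastic errors with dependent regressors. It also covers conditional independence when $q_1=1$. Section 4 shows that conditional independence is not enough when $q_1=2$.

Irrelevant continuous regressors affect $CV$ only at order $1/n$. To describe this scale, let $\mathcal A$ be the closed space of square-integrable functions $\sum_{l\le q_1}h_l(x_l,\bar z)$, with projection $P_{\mathcal A}$. Let $\mathcal T_{\tilde\alpha}$ consist of the sums $\sum_{l>q_1}s_l(x_l,\bar z)$ in which each $s_l(\cdot,\bar z)\in S(\alpha_l)$ has integral zero. Let $\Pi_{\tilde\alpha}$ be the orthogonal projection onto $(I-P_{\mathcal A})\mathcal T_{\tilde\alpha}$.

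Let $\mathbb W$ be the centred Gaussian process with $E\,\mathbb W(h)\mathbb W(h')=E(\sigma^2hh')$. For an orthonormal basis $(\psi_j)$ of the range of $\Pi_{\tilde\alpha}$, put

$$F(\tilde\alpha)=\sum_j\{2E(\sigma^2\psi_j^2)-\mathbb W(\psi_j)^2\},\qquad F(0)=0.$$

Here $\tilde\alpha$ ranges over all degrees up to $M$ and all numbers of knots.

**Theorem 3.** *Assume (C1)–(C6) and one of the following:*

*(A) the independence condition (2.2);*

*(B) condition (C7), with either $r=r_1$ or $a_n'/k_n\to\infty$.*

*(i) If $a_n\to a<\infty$, then $F+aJ$ has an almost surely unique minimizer $\tilde\alpha^*$, and the selected $\tilde\alpha$ converges to $\tilde\alpha^*$ in distribution. Moreover $P(\tilde\alpha^*=0)<1$.*

*(ii) In case (A), $\hat K(1-\hat\lambda_s)^2=O_p(n^\epsilon)$ for all $s>r_1$ and $\epsilon>0$.*

*(iii) In case (A), suppose also that $r=r_1$ or that $a_n'\ge n^c$ for some $c>0$. Then, in both cases, (3.1) has the oracle property if and only if $a_n\to\infty$.*

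Part (i) with $a_n=a_n'=0$ contradicts MR's Theorem 1(i), provided some continuous regressor is irrelevant. Accordingly, the last assertion of (i) and the necessity in (iii) are understood for $q>q_1$. MR's proof replaces $CV$ by the mean squared error at their (A.5). A fixed number of superfluous coefficients raises that error by order $1/n$, but the random part of the change in $CV$ has the same order.

Part (iii) shows that the charge for a continuous regressor need not grow with the number of knots. For instance, $a_n=\log\log n$ suffices.

Finally we describe the relevant parameters of the oracle fit. Let $\bar f$ be the density of $(\bar X,\bar Z)$. Write $\bar z'\sim_s\bar z$ when the two vectors differ in coordinate $s$ only. For $s,s'\le r_1$, put

$$u_s(\bar x,\bar z)=\sum_{\bar z'\sim_s\bar z}\frac{\bar f(\bar x,\bar z')}{\bar f(\bar x,\bar z)}\{g(\bar x,\bar z')-g(\bar x,\bar z)\},\qquad \Gamma_{ss'}=\langle P_{\mathcal A}u_s,P_{\mathcal A}u_{s'}\rangle,$$

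$$w_s=\sum_{l\le q_1}\gamma_l(1)\sum_{\bar z}\int_0^1E(e^2\mid X_l=x,\bar Z=\bar z)\frac{P(\bar Z\sim_s\bar z\mid X_l=x)}{P(\bar Z=\bar z\mid X_l=x)}\,dx .$$

**Theorem 4.** *Assume (C1)–(C7) and that $\Gamma$ is nonsingular. Let $\check\theta$ minimize $CV$, and $\theta^0$ minimize $\rho$, over $\Theta_n^0$. Let $\mu^0$ minimize $\mu^T\Gamma\mu-2w^T\mu$ over $\mu\ge0$. Then, for $l\le q_1$ and $s\le r_1$, $P(\check m_l=m_l^0=M)\to1$ and, in probability,*

$$\check N_l/N_l^0\to1,\qquad n\check\lambda_s/k_n\to\mu_s^0,\qquad n\lambda_s^0/k_n\to\mu_s^0.$$

Thus $\check\lambda_s/\lambda_s^0\to1$ whenever $\mu_s^0>0$, which is always so if $r_1=1$. Under the oracle property these conclusions hold for $\hat\theta$. This gives the ratio statements of MR's Theorem 1(ii), with explicit constants and without (2.2).

## 4. Illustrative Examples

**Example 1.** Let all regressors be independent and uniform, with independent standard normal errors and $q>q_1=1$. Take $g=\exp(x_1)$ or $g=\exp(x_1)+z_1$, so that $\bar Z$ has $k=1$ or $k=2$ cells. Case (A) of Theorem 3 applies.

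The process $F$ is a sum of independent, identically distributed processes, one for each irrelevant continuous regressor. Ordinary cross-validation therefore removes all of them with limiting probability $\pi_k^{\,q-q_1}$, where $\pi_k$ is the limit for one regressor. A linear term alone gives $F=2k-\chi_k^2$, so

$$\pi_1\le P(\chi_1^2\le2)<0.843,\qquad \pi_2\le P(\chi_2^2\le4)<0.865.$$

MR's simulation has two relevant cells. The removal frequency in their Table 1 stays between 0.81 and 0.84 as $n$ rises from 1,000 to 8,000, in qualitative agreement with these bounds.

**Example 2.** Let $X$ be uniform on $[0,1]^2$ and put $\phi=\cos\{2\pi(X_1-X_2)\}$. Let $Z$ be binary, with

$$P(Z=1\mid X)=\tfrac14+\tfrac15\phi,\qquad Y=\exp(X_1)+\exp(X_2)+(1+\tfrac12\phi)^{1/2}\varepsilon,$$

where $\varepsilon$ is standard normal and independent of $U$. Then $Z$ is conditionally independent of $Y$ given $X$. It is also independent of each $X_l$ separately.

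Since $E\{\sigma^21(Z=1)\mid X_l\}=3/10$ and $E\{\sigma^21(Z=0)\mid X_l\}=7/10$, both $v_1$ and $v_2$ equal

$$v(\lambda)=\frac{2(3+7\lambda^2)}{5(1+3\lambda)^2}+\frac{6(7+3\lambda^2)}{5(3+\lambda)^2},\qquad\text{with}\quad v'(\lambda)=\frac45\Big\{\frac{7\lambda-9}{(1+3\lambda)^3}+\frac{3(9\lambda-7)}{(3+\lambda)^3}\Big\}.$$

The derivative is negative on $[0,7/9]$. On $[7/9,1]$, the ratio of its second term to the absolute value of its first increases from 0 to 3. So $v$ has a unique minimizer, approximately 0.897.

As $\Psi$ is proportional to $v^{2p/(2p+1)}$, the cross-validated bandwidth converges to this value and not to one. The reason is that $Z$ carries information about the error variance, which the kernel weights exploit.

## 5. Concluding Remarks

Ordinary cross-validation is loss optimal for additive categorical regression splines, but it is not a consistent method of removing regressors. Criterion (3.1) removes them exactly and leaves the cross-validated smoothing of the others unchanged.

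Our results keep $q$, $r$ and $M$ fixed, and Theorems 2–4 use regularity beyond (C1)–(C5). We have not found the smallest admissible charge $a_n'$. Nor have we obtained the limit law of $\tilde\alpha$ under ordinary cross-validation when (2.2) fails and irrelevant categorical regressors are present.

## Appendix

The letters $c,C$ denote positive constants. We write $|\cdot|$ for the Euclidean norm, $\|H\|$ and $\|H\|_F$ for operator and Frobenius norms, and $\|\cdot\|_\nu$ for the $L^\nu$ norm of a random variable. Let $1_z=1(Z=z)$ and $\mathbb G(h)=n^{-1/2}\sum_i\{h(U_i)-Eh(U)\}$.

We write $V\prec x$, or $V=O_\prec(x)$, if for every $\epsilon>0$, with probability tending to one, $|V(\theta)|\le n^\epsilon\{x(\theta)+n^{-1}\}$ for all $\theta$ under consideration. Bounds $\|V(\theta)\|_\nu\le C_\nu x(\theta)$ for all $\nu$ imply $V\prec x$. To see this, use Markov's inequality and a union bound over $\alpha$ and a grid of polynomial size in $\lambda$. The grid suffices because the quantities we treat this way have Lipschitz constants in $\lambda$ that are polynomial in $n$.

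Let $B$ be an $L^2(dx)$-orthonormal basis of $S_\alpha$, made of the constant and bases of the mean-zero parts of the $S(\alpha_l)$. Equivalence of norms for polynomials on each knot interval gives $|B(x)|^2\le CK$. The matrices

$$G_z=E(BB^T1_z),\qquad V_z=\sum_{z'}L(z',z)G_{z'},\qquad \Omega_z=E\{BB^TL^2(Z,z)\sigma^2\}$$

have eigenvalues in $[c,C]$. Writing $A=A_\theta$, we have

$$(Ah)(\cdot,z)=B^TV_z^{-1}E\{BL(Z,z)h\},\qquad \operatorname{tr}(A\Sigma A^*)=\sum_z\operatorname{tr}(G_zV_z^{-1}\Omega_zV_z^{-1})\asymp K.\tag{A.1}$$

Let $Q$ be the projection onto $\mathcal S_\alpha=\{h:h(\cdot,z)\in S_\alpha\text{ for all }z\}$. Then $A=QAQ$, and $A$ and its first two derivatives in $\lambda$ are uniformly bounded. At $\lambda^*$, $A$ is the orthogonal projection $P$ onto the members of $\mathcal S_\alpha$ that are free of $\tilde z$. We write $P_0$ for $P$ when $\tilde\alpha=0$.

Let $g_\alpha(\cdot,z)$ be the $L^2(dx)$ projection of $g(\cdot,z)$ on $S_\alpha$, and put $b=g-g_\alpha$. Then $b=\sum_{l\le q_1}b_l(x_l,\bar z)$, where $b_l$ depends on $\alpha$ only through $\alpha_l$. The $b_l$ are orthogonal in $L^2(dx)$.

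A Lipschitz function is uniformly within $C/(N+1)$ of $S(N,m)$. Together with the inequality $\|s\|_\infty^2\le C(N+1)\int s^2$ for splines, this gives $\|b_l\|_\infty\le C$. Since $Ag_\alpha=g_\alpha$ when $\bar\lambda=0$,

$$c\|b\|\le\|Ag-g\|\le C(\|b\|+|\bar\lambda|),\qquad \rho(\bar\alpha,0,\lambda^*)\le C\rho(\theta),\qquad \rho_n\le Cn^{1/3}.\tag{A.2}$$

Put $W(h)=n^{-1/2}\sum_ie_ih(U_i)$. For an operator $H$ on a finite-dimensional space with orthonormal basis $\Phi$, identified with its matrix, define

$$HW=\Phi^THW(\Phi),\qquad T(H)=n^{-1}\sum_ie_i^2\,\Phi(U_i)^TH\Phi(U_i).$$

Let $\tau=n^{1/(2+\delta)}$ and $\eta=\tau/\sqrt n$. By (C3), $P(\max_i|e_i|>\tau)\to0$. In Lemma A.1 and its applications we may therefore compute $W$ and $T$ with $e_i'=e_i1(|e_i|\le\tau)$.

We use Theorem 4.1 of Pinelis (1994). For Euclidean martingale differences $y_j$ and $\nu\ge2$,

$$\Big\|\max_j\Big|\sum_{i\le j}y_i\Big|\Big\|_\nu\le C_\nu\Big\{\Big\|\Big(\sum_jE_{j-1}|y_j|^2\Big)^{1/2}\Big\|_\nu+\big\|\max_j|y_j|\big\|_\nu\Big\},\tag{A.3}$$

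where $C_\nu$ is free of the dimension.

**Lemma A.1.** *Assume (C3), $\nu\ge2$ and $\sup|\Phi|^2\le k$. Then $\|W(h)\|_\nu\le C_\nu(\|h\|+\eta\|h\|_\infty)$ and*

$$\|W(HW)-\operatorname{tr}(H\Sigma)\|_\nu+\|T(H)-\operatorname{tr}(H\Sigma)\|_\nu\le C_\nu(1+\eta\sqrt k)(\|H\|_F+\eta\sqrt k\|H\|).$$

*If $\|h\|_\infty\le C$, then $|\mathbb G(\Phi h)|^2$ has mean at most $Ck$ and centred $L^\nu$ norm at most $C_\nu(\sqrt k+\eta k)$.*

**Proof.** By (C3), $\sqrt n|E(e'\mid U)|\le C\eta$ and $|E(e'^2\mid U)-\sigma^2|\le C\eta^2$. The first assertion now follows from (A.3).

The summands of $T(H)$ are bounded by $\eta^2k\|H\|$, and their variances sum to at most $C\eta^2k\|H\|_F^2$. The dimension of the space is at most $k$, so the mean of $T(H)$ is within $C\eta^2\sqrt k\|H\|_F$ of $\operatorname{tr}(H\Sigma)$. Thus (A.3) gives the bound for $T(H)$.

Let $\zeta_i$ be $n^{-1/2}e_i'\Phi(U_i)$ minus its mean. The same calculation applies to $\sum_i\zeta_i^TH\zeta_i$. For the off-diagonal terms, put $H'=H+H^T$ and $S^*=\max_j|H'\sum_{i\le j}\zeta_i|$. By (A.3),

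$$\|S^*\|_\nu\le C_\nu(\|H\|_F+\eta\sqrt k\|H\|).$$

The off-diagonal sum is a martingale with increments $\zeta_j^TH'\sum_{i<j}\zeta_i$. These are bounded by $C\eta\sqrt kS^*$, and their conditional variances sum to at most $CS^{*2}$. Apply (A.3) again. Restoring the mean of $W(\Phi)$ changes the quadratic form by at most $C\eta S^*+C\eta^2\|H\|$.

The last assertion follows by the same argument, with $h(U_i)$ in place of $e_i'$ and $H=I$. ∎

Define

$$\Delta_\theta=\sqrt n(Ag-g)+AW,\qquad C_n(\theta)=\|\Delta_\theta\|^2-2W(\Delta_\theta)+2T(A),\qquad \omega(\bar\alpha)=\sqrt n\,\mathbb G(b^2).$$

For a small fixed $\epsilon>0$, put $\rho^+=\rho+n^\epsilon$, $K^+=K+n^\epsilon$ and $\epsilon_K=n^\epsilon(K/n)^{1/2}$. By (C4), $\epsilon_K\to0$ uniformly.

**Lemma A.2.** *Under (C1)–(C4), $\omega\prec\sqrt\rho$. With probability tending to one, for all $\theta\in\Theta_n$,*

$$\Big|nCV(\theta)-\sum_ie_i^2-\omega(\bar\alpha)-C_n(\theta)\Big|+\Big|n\|\hat g_\theta-g\|^2-\|\Delta_\theta\|^2\Big|\le C\{\epsilon_K\rho^++|\bar\lambda|(K^+\rho^+)^{1/2}\}.$$

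**Proof.** Inequality (A.3) gives $\omega\prec\sqrt n\|b\|+1$. Let $\hat G_z,\hat V_z$ be the sample versions of $G_z,V_z$. With probability tending to one, for all $\theta,z,z'$,

$$\begin{gathered}\|\hat G_z-G_z\|\le\epsilon_K,\qquad |\mathbb G\{B1_{z'}b(\cdot,z)\}|\le\epsilon_K\sqrt\rho,\qquad \sum_ie_i^2\le Cn,\\ \|QW\|^2+|\mathbb G[B1_{z'}\{g(\cdot,z')-g(\cdot,z)\}]|^2\le CK^+.\end{gathered}\tag{A.4}$$

The first bound follows from the matrix Bernstein inequality (Tropp (2012), Theorem 1.4), which here gives $P(\|\hat G_z-G_z\|>x)\le2K\exp(-cnx^2/K)$ for $x\le1$. The second follows from (A.3), which gives the moment bound $C_\nu\{\sqrt K\|b\|+(K/n)^{1/2}\}$. The third is the law of large numbers, and the last follows from Lemma A.1. We work on this event.

By the sample and population normal equations,

$$\sqrt n(\hat g_\theta-Ag)(\cdot,z)=B^T\hat V_z^{-1}[W\{BL(Z,z)\}+\mathsf d_z],\qquad \mathsf d_z=\mathbb G[BL(Z,z)\{g-(Ag)(\cdot,z)\}].$$

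On $Z=z'$, split the last factor as

$$\{g(\cdot,z')-g(\cdot,z)\}+b(\cdot,z)+(g_\alpha-Ag)(\cdot,z).$$

The first term vanishes unless $\bar z'\ne\bar z$, and then $L(z',z)\le|\bar\lambda|$. The third is a spline of norm at most $C(\rho/n)^{1/2}$. So (A.4) gives $|\mathsf d_z|\le C(\epsilon_K\sqrt\rho+|\bar\lambda|\sqrt{K^+})$. Hence

$$\hat\Delta:=\sqrt n(\hat g_\theta-g)=\Delta_\theta+u,\qquad u\in\mathcal S_\alpha,\qquad \|u\|\le C(\epsilon_K\sqrt{\rho^+}+|\bar\lambda|\sqrt{K^+}).$$

Also $\|\Delta_\theta\|^2\le C\rho^+$ and $|W(u)|\le\|QW\|\|u\|$. Thus $\|\hat\Delta\|^2-\|\Delta_\theta\|^2$ and $W(u)$ obey the asserted bound.

Write $\hat\Delta=s-\sqrt n\,b$, with $s\in\mathcal S_\alpha$ and $\|s\|^2\le C\rho^+$. The first two bounds in (A.4) give

$$n^{-1}\sum_i\hat\Delta(U_i)^2=\|\hat\Delta\|^2+\omega+O(\epsilon_K\rho^+).$$

The residuals $\hat e_i=Y_i-\hat g_\theta(U_i)$ satisfy $\sum\hat e_i^2=\sum e_i^2-2W(\hat\Delta)+n^{-1}\sum\hat\Delta(U_i)^2$.

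Since $L(z,z)=1$, the leave-one-out residual is $\hat e_i/(1-\ell_i)$, where $\ell_i=n^{-1}B(X_i)^T\hat V_{Z_i}^{-1}B(X_i)\le CK/n$. Therefore

$$nCV=\sum\hat e_i^2+2\sum\ell_ie_i^2+O\{K^2/n+(K/n)(\rho^++\sqrt{n\rho^+})\}.$$

Finally $\sum\ell_ie_i^2=T(A)+O(\epsilon_KK)$. Both of the last two remainders are $O(\epsilon_K\rho^+)$. ∎

**Lemma A.3.** *Under (C1)–(C5), for each small $\epsilon>0$,*

$$\sup_{\Theta_n}\frac{|nCV(\theta)-\sum_ie_i^2-\rho(\theta)|+|n\|\hat g_\theta-g\|^2-\rho(\theta)|}{\rho(\theta)+n^\epsilon}\to0\quad\text{in probability}.$$

**Proof.** By (C5), $\rho\ge c_xn$ whenever $|\bar\lambda|\ge x>0$. So the bound in Lemma A.2 is uniformly $o(\rho^+)$. Put $h_\theta=\sqrt n(A^*-I)(A-I)g$ and $H=A^*A-2A$. Expanding gives

$$C_n(\theta)=\rho(\theta)+2W(h_\theta)+\{W(HW)-\operatorname{tr}(H\Sigma)\}+2\{T(A)-\operatorname{tr}(A\Sigma)\}.\tag{A.5}$$

By Lemma A.1, the terms in braces are $O_\prec(\sqrt K+\eta K)$. Next, $h_\theta=s+\sqrt n\,b$ with $s\in\mathcal S_\alpha$ and $\|s\|\le C\sqrt\rho$, so $W(s)\prec\sqrt\rho+\eta\rho$. In the same way,

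$$\|\Delta_\theta\|^2-\rho=2\sqrt nW\{A^*(Ag-g)\}+\|AW\|^2-\operatorname{tr}(A\Sigma A^*)\prec\sqrt\rho+\eta\rho.$$

All these terms are uniformly $o_p(\rho^+)$.

It remains to bound $\sqrt nW(b_l)=\sum_ie_ib_l(U_i)$, for which we use the untruncated errors. Put $y=d_l+n\|b_l\|^2+n^\epsilon\le C\rho^+$. By (A.3), $\sum_ib_l(U_i)^2\le2y$ for all $\alpha_l$, with probability tending to one.

On that event, the conditional Marcinkiewicz–Zygmund inequality bounds the $(2+\delta)$th moment of $\sum_ie_ib_l(U_i)$ by $Cy^{1+\delta/2}$. For fixed $x>0$, the conditional probability that $|\sum_ie_ib_l(U_i)|>xy$ for some $\alpha_l$ is therefore at most $C_x\sum_{d\ge0}(d+n^\epsilon)^{-1-\delta/2}\to0$. ∎

**Proof of Theorem 1.** By (A.2) there is a deterministic $\theta^\circ\in\Theta_n^0$ with $\rho(\theta^\circ)\le C\rho_n\le Cn^{1/3}$. Compare any minimizer of (3.1) with $\theta^\circ$. Lemma A.3 and $a_n+a_n'=o(n)$ give $\rho(\hat\theta)=o_p(n)$. By (C5), with probability tending to one, every minimizer retains all relevant regressors. The same holds for the minimizers of $CV$ over $\Theta_n^0$.

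A point that retains all relevant regressors and an irrelevant one pays at least $\min(a_n,a_n')$ more than $\theta^\circ$. By Lemma A.3, it improves $nCV$ by at most $Cn^{1/3}$. So it is not a minimizer.

The charge is constant on the points of $\Theta_n^0$ that retain all relevant regressors. The two sets of minimizers therefore coincide. ∎

The next two lemmas extend the univariate variance and bias formulas of Agarwal and Studden (1980) and Zhou, Shen, and Wolfe (1998) to weighted additive fits. For a function $\varphi$ on $[0,1]^q$, let $\varphi_{[l]}$ be its $l$th marginal integral and let $G(\varphi)=\int BB^T\varphi\,dx$.

**Lemma A.4.** *Uniformly over $\varphi,\varphi',\varphi''$ in a bounded equicontinuous family with $\varphi\ge c$, as $K\to\infty$,*

$$\operatorname{tr}\{G(\varphi')G(\varphi)^{-1}G(\varphi'')G(\varphi)^{-1}\}=\sum_{l=1}^qd_l\int_0^1\frac{\varphi'_{[l]}\varphi''_{[l]}}{\varphi_{[l]}^2}\,dx+o(K).$$

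*In particular, under (C2), (C3) and (C7), $\operatorname{tr}(A\Sigma A^*)=\sum_ld_lv_l(\lambda)+o(K)$ uniformly in $\lambda$.*

**Proof.** Divide $[0,1]$ into $j$ equal intervals, and let $o_j\to0$ bound the oscillation of all marginals on them. Counting B-splines shows that each interval supports a space of mean-zero members of $S(\alpha_l)$ of dimension $d_l/j+O(1)$. These spaces are orthogonal. Choose $B$ to contain bases for them, which leaves at most $Cj$ other basis functions.

The rows and columns of $G(\varphi)$ for those other functions have Frobenius norm at most $C\sqrt j$. A block joining two different coordinates has Frobenius norm at most $C$, by Bessel's inequality. Blocks joining different intervals of one coordinate vanish. The block of one interval in coordinate $l$ is within $o_j$, in operator norm, of the identity times the value of $\varphi_{[l]}$ at the midpoint.

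Thus each of the three matrices is within $C(o_j\sqrt K+\sqrt j)$, in Frobenius norm, of the corresponding diagonal matrix, completed by ones. The resolvent identity gives the same for $G(\varphi)^{-1}$. The trace therefore differs from the stated sum by at most $C(o_jK+\sqrt{jK}+j)$. Let $K\to\infty$ and then $j\to\infty$. The last claim follows from (A.1). ∎

**Lemma A.5.** *Assume (C2) and (C7), and let $N_l\to\infty$ for $l\le q_1$. Then*

$$\|Qg-g\|^2=\{1+o(1)\}\sum_{l\le q_1}\kappa_l(m_l+1)N_l^{-2(m_l+1)}.$$

*The same holds for $\|Ag-g\|^2$ if $\bar\lambda=0$.*

**Proof.** We use the following expansion (Barrow and Smith (1978); see also Zhou, Shen, and Wolfe (1998)). For $\varphi\in C^k[0,1]$ there is $s\in S(N,k-1)$ such that, uniformly,

$$\varphi-s=(N+1)^{-k}\varphi^{(k)}\chi+o(N^{-k}).$$

Here $k!\,\chi(x)$ is the $k$th Bernoulli polynomial, rescaled to each knot interval. On each such interval $\chi$ has mean zero and mean square $|\mathsf B_{2k}|/(2k)!$.

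Apply this to each $g_l(\cdot,\bar z)$ with $k=m_l+1$, and put $\beta^2=\sum_{l\le q_1}N_l^{-2(m_l+1)}$. We obtain $g=s^\circ+b^\circ+o(\beta)$, where $s^\circ=P_0s^\circ$ and $b^\circ$ is the sum of the oscillating terms.

For continuous $\varphi$ on the cube, $\int\chi(x_l)\varphi(x)\,dx_l\to0$ uniformly in the other coordinates. So the cross terms in $\|b^\circ\|^2$ are $o(\beta^2)$, and Riemann sums show that $\|b^\circ\|^2$ has the asserted form. Each $\kappa_l(k)$ with $k\le p$ is positive by (C7).

We claim that $\|Qb^\circ\|=o(\beta)$. It suffices to show that $\int\chi(x_l)\varphi(x)s(x)\,dx\to0$ uniformly over $s\in S_\alpha$ of unit norm. The preceding observation handles the components of $s$ other than the $l$th.

Expand the $l$th component as $\sum_jc_jb_j^0$ in normalized B-splines. Then $\sum c_j^2\le CN_l$ by their stability (DeVore and Lorentz (1993), Theorem 5.4.2). Interior B-splines are orthogonal to $\chi$, because their translates sum to one. Hence $\int\chi\varphi_{[l]}b_j^0=o(1/N_l)$ uniformly over interior $j$. The boundedly many boundary integrals are $O(1/N_l)$. The Cauchy–Schwarz inequality proves the claim.

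Both conclusions follow, since $Qs^\circ=s^\circ$, $A=AQ$, and $As^\circ=s^\circ$ when $\bar\lambda=0$. ∎

We can now verify the statement after (C7). Under (C7), no $b_l$ vanishes, and the univariate case of Lemma A.5 gives $\|b_l\|\ge c(N_l+1)^{-p}$. Also $\rho_n\le Ck_n\le Cn^{1/5}$. Only the bound in $\bar\lambda$ remains.

If $r_1=1$, fix $\tilde z$. Let $G_j$ be the Gram matrix on $Z_1=j$, weighted by the kernel in $\tilde Z$, and let $\beta_j(\lambda_1)$ be the coefficient vector of $(Ag)(\cdot,j,\tilde z)$. With $G=\sum G_j$ and $\bar\beta=G^{-1}\sum G_j\beta_j(0)$, the normal equations read

$$\{(1-\lambda_1)G_j+\lambda_1G\}\{\beta_j(\lambda_1)-\beta_j(0)\}=\lambda_1G\{\bar\beta-\beta_j(0)\}.$$

By (A.2), it follows that $\lambda_1\|g(\cdot,j)-g(\cdot,j')\|\le C\|Ag-g\|$ for all $j,j'$, as required.

**Proof of Theorem 2.** Lemma A.3 with $\epsilon<c$ gives (i). It also gives $\rho(\hat\theta)/\rho_n\to1$ in probability.

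For (ii), take $\bar\lambda=0$, $\tilde\alpha=0$, $\tilde\lambda\in\arg\min\Psi$, and $m_l=M$, $N_l\sim\gamma_l(\tilde\lambda)k_n$ for $l\le q_1$. Lemmas A.4 and A.5 give $\limsup\rho_n/k_n\le\{1+1/(2p)\}\min\Psi$.

Now take any sequence with $\rho(\theta)/\rho_n\to1$. By (C5), $\bar\lambda\to0$ and $N_l\to\infty$ for $l\le q_1$. The $v_l$ are continuous and positive, and $\|Ag-g\|\ge\|Qg-g\|$. Hence

$$\rho(\theta)\ge\{1+o(1)\}\Big[\sum_{l\le q_1}\{n\kappa_l(m_l+1)N_l^{-2(m_l+1)}+N_lv_l(0,\tilde\lambda)\}+c\tilde d\Big].$$

If $m_l<M$, the $l$th term is at least $cn^{1/(2p-1)}$, which is too large. If $m_l=M$, it equals

$$k_n\gamma_l(\tilde\lambda)v_l(0,\tilde\lambda)\{y_l+y_l^{-2p}/(2p)\},\qquad y_l=N_l/\{k_n\gamma_l(\tilde\lambda)\}.$$

The factor in braces is uniquely minimized at $y_l=1$. Comparison with the upper bound gives the limit of $\rho_n/k_n$ and all the stated limits along the sequence. In particular (i) applies, and a subsequence argument transfers the limits to $\hat\theta$.

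For (iii), let $\tilde L$ be the factor of $L(Z,z)$ that involves $\tilde Z$. Under the hypothesis,

$$v_l(0,\tilde\lambda)=\sum_z\int P(\tilde z\mid x,\bar z)\,E(e^2\mid x,\bar z)\,\frac{E(\tilde L^2\mid x,\bar z)}{\{E(\tilde L\mid x,\bar z)\}^2}\,dx,$$

where the conditioning is on $X_l=x$ and $\bar Z=\bar z$. As in Hall, Li, and Racine (2007), the ratio is at least one, with equality only when $\tilde L$ is constant. That means $\tilde\lambda=1$. ∎

**Proof of Theorem 3.** *Step 1: localization.* By (C6) and (A.2), $\rho\asymp K+n\|b\|^2+n|\bar\lambda|^2$ and $\|b\|\ge c\bar K^{-C}$. On any set $\{\rho\le C_0\rho_n\}$ we therefore have

$$n^c\le\bar K\le K\le C\rho_n,\qquad |\bar\lambda|\le C(\rho_n/n)^{1/2},\qquad \eta\sqrt K\le C.\tag{A.6}$$

As in the proof of Theorem 1, $\hat\theta$ retains all relevant regressors with probability tending to one. It then pays at least the charge of $\theta^\circ$, so by Lemma A.3 it lies in such a set. After enlarging $C_0$, so do all comparison points below.

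On this set the remainder in Lemma A.2 is at most $Cn^\epsilon(\rho_n^3/n)^{1/2}=o(1)$. The term $\omega$ cancels between points with the same $\bar\alpha$. For such comparisons we may replace $nCV$ by $C_n$.

Suppose $\tilde\lambda=1$ and put $D=A-P$. The range of $D$ lies in that of $P$, and $\langle\Delta_{(\alpha,\lambda^*)},s\rangle=W(s)$ for $s$ in the range of $P$. Thus

$$C_n(\theta)-C_n(\alpha,\lambda^*)=\|\sqrt nDg+DW\|^2+2T(D).\tag{A.7}$$

By (A.4) and (A.6), $\|DW\|^2+|T(D)|\le C|\bar\lambda|\rho_n=o(1)$.

Put $F_n(\tilde\alpha)=2T(\Pi_{\tilde\alpha})-\|\Pi_{\tilde\alpha}W\|^2$. Steps 2 and 3 show that the selected $\tilde\alpha$ satisfies, for each fixed $\tilde\alpha'$,

$$F_n(\tilde\alpha)+a_nJ(\tilde\alpha)\le F_n(\tilde\alpha')+a_nJ(\tilde\alpha')+o_p(1+\tilde d).\tag{A.8}$$

We first record some facts about $\varphi\in\mathcal T_{\tilde\alpha}$. It is orthogonal to $\mathcal A$ under the uniform law, so $\|(I-P_{\mathcal A})\varphi\|\ge c\|\varphi\|$ by (C2). Write $P_{\mathcal A}\varphi=\sum h_l$ with $\sum\|h_l\|\le C\|\varphi\|$. The normal equations give

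$$h_l=E\Big(\varphi-\sum_{j\ne l}h_j\ \Big|\ X_l,\bar Z\Big).\tag{A.9}$$

The integrand does not involve $x_l$. Hence $\|h_l\|_\infty\le C\|\varphi\|$, and under (C7) $h_l$ has Lipschitz constant at most $C\|\varphi\|$. In particular, an orthonormal basis $\psi$ of the range of $\Pi_{\tilde\alpha}$ satisfies $\sup|\psi|^2\le C\tilde d$.

*Step 2: case (A).* Let

$$\theta_1=(\bar\alpha,0,\bar\lambda,\tilde\lambda),\qquad\theta_2=(\bar\alpha,0,\bar\lambda,1),\qquad\theta_3=(\bar\alpha,0,\lambda^*),$$

with operators $A_1,A_2,P_0$. By (2.2), $A_1g=A_2g$, and $P_0g-g$ is orthogonal to $\mathcal S_{(\bar\alpha,0)}$. Put $t=|1-\tilde\lambda|$ and $\xi=\sqrt n(A_2-P_0)g$. By (A.7),

$$C_n(\theta_2)-C_n(\theta_3)\ge\tfrac12\|\xi\|^2-o(1).\tag{A.10}$$

The trace in (A.1) factorizes, as in MR's (A.7). This gives

$$\rho(\theta_1)-\rho(\theta_2)=\operatorname{tr}(A_2\Sigma A_2^*)\sum_{\tilde z}P(\tilde Z=\tilde z)\frac{\operatorname{Var}\tilde L}{(E\tilde L)^2}\ge c\bar Kt^2.$$

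The inequality holds because $\tilde L$ takes each of the values $1$ and $\lambda_s$, $s>r_1$, with probability at least $c$. Also $h_{\theta_1}-h_{\theta_2}=(A_1-A_2)^*\xi$ and $\|A_1-A_2\|\le Ct$. So (A.5) and Lemma A.1 give

$$C_n(\theta_1)-C_n(\theta_2)\ge c\bar Kt^2-O_\prec(t\sqrt{\bar K}+t\|\xi\|).\tag{A.11}$$

The law of $U$ weighted by $L(Z,z)$ is a product law. Therefore $A=A_1+\tilde A$, where $\tilde A=A_{(0,\tilde\alpha,\lambda)}-A_{(0,0,\lambda)}$. Moreover $\tilde Ag=0$, and $\tilde A=\Pi_{\tilde\alpha}$ at $\lambda^*$. Hence

$$C_n(\theta)-C_n(\theta_1)=F_n(\tilde\alpha,\lambda)+2\langle\Delta_{\theta_1},\tilde AW\rangle,\tag{A.12}$$

where $F_n(\tilde\alpha,\lambda)=\|\tilde AW\|^2-2W(\tilde AW)+2T(\tilde A)$.

In each cell, $\tilde A$ reproduces the splines in $\tilde x$ up to a constant. So $\operatorname{tr}(\tilde A\Sigma\tilde A^*)\ge c\tilde d$. Lemma A.1 and the Lipschitz dependence on $\lambda$ give

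$$F_n(\tilde\alpha,\lambda)\ge c\tilde d-O_\prec(\tilde d^{1/2}),\qquad F_n(\tilde\alpha,\lambda)-F_n(\tilde\alpha)\prec\tilde d\,|\lambda-\lambda^*|.\tag{A.13}$$

Since $\bar X$ and $\tilde X$ are independent given $Z$,

$$\langle\Delta_{\theta_1},\tilde AW\rangle=\sum_z\frac{\{\langle\xi,1_z\rangle+W(A_1^*1_z)\}\,W(\tilde A^*1_z)}{P(Z=z)}.$$

This vanishes at $\tilde\lambda=1$, where $\Delta_{\theta_1}$ is a function of $(\bar x,\bar z)$ and $\tilde AW$ has conditional mean zero given $(\bar X,\bar Z)$. The two factors in the numerator are $O_\prec(1+\|\xi\|)$ and $O_\prec(1)$. Each changes by $O_\prec(t)$ when $\tilde\lambda$ is replaced by 1. Thus

$$\langle\Delta_{\theta_1},\tilde AW\rangle\prec t(1+\|\xi\|).\tag{A.14}$$

Combining (A.10)–(A.14) and completing squares yields

$$C_n(\theta)-C_n(\theta_3)\ge c(\tilde d+\bar Kt^2+\|\xi\|^2)-O_\prec(1).\tag{A.15}$$

At $\hat\theta$ the left side is at most $o(1)$, so $\tilde d+\bar Kt^2+\|\xi\|^2\prec1$. This proves (ii). Inequality (A.15) also shows that $a_n'\ge n^c$ forces $\tilde\lambda=1$ with probability tending to one.

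By (A.6), $|\hat\lambda-\lambda^*|=O_p(n^{-c})$ for some $c>0$. Neither $t$ nor $\xi$ depends on $\tilde\alpha$. So, at the selected $(\bar\alpha,\lambda)$, the right side of (A.12) is $F_n(\tilde\alpha)+o_p(1)$, both for the selected $\tilde\alpha$ and for any fixed one. This gives (A.8).

*Step 3: case (B).* By Theorem 2, $\rho_n\asymp k_n$. If $r>r_1$, then $a_n'/\rho_n\to\infty$, and comparison with $\theta^\circ$ gives $\tilde\lambda=1$ with probability tending to one. By (A.7), $C_n(\hat\theta)\ge C_n(\hat\alpha,\lambda^*)-o(1)$. With $\Pi'=P-P_0$, direct expansion gives

$$C_n(\alpha,\lambda^*)-C_n(\bar\alpha,0,\lambda^*)=2T(\Pi')-\|\sqrt n\,\Pi'g+\Pi'W\|^2.\tag{A.16}$$

Write the orthonormal basis of the range of $\Pi_{\tilde\alpha}$ as $\psi_j=(I-P_{\mathcal A})\varphi_j$, with $\varphi_j\in\mathcal T_{\tilde\alpha}$. The functions $\psi_j'=(I-P_0)\varphi_j$ span the range of $\Pi'$, and $\psi_j'-\psi_j=(I-P_0)P_{\mathcal A}\varphi_j$.

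By Lemma A.5, $N_l\ge ck_n$ for $l\le q_1$ on the localized set. Approximate the Lipschitz functions in (A.9) uniformly by splines, and use $\|P_0h\|_\infty\le C\sqrt K\|h\|$. For every unit vector $y$ this gives

$$\|y^T(\psi'-\psi)\|\le Ck_n^{-1},\qquad \|y^T(\psi'-\psi)\|_\infty\le Ck_n^{-1/2}.$$

In particular, the Gram matrix of $\psi'$ is $I+O(k_n^{-1})$ in operator norm.

Next, $\langle\psi_j',g\rangle=\langle\psi_j'-\psi_j,g-P_0g\rangle$. The bias is thus a product of two approximation errors, as in partially linear series regression (Donald and Newey (1994)). Therefore

$$\sqrt n\|\Pi'g\|\le Ck_n^{-1}\sqrt{\rho_n}\le Ck_n^{-1/2}.$$

Lemma A.1 gives $|W(\psi)|\prec\tilde d^{1/2}$ and $|W(\psi'-\psi)|\prec(\tilde d/k_n)^{1/2}$. The supremum bounds and (A.4) give $|T(\Pi')-T(\Pi_{\tilde\alpha})|\le C\tilde dk_n^{-1/2}$. Hence (A.16) equals $F_n(\tilde\alpha)+O_\prec(\tilde dk_n^{-1/2})$. Comparing $\hat\theta$ with the point $(\bar\alpha,\tilde\alpha',\lambda^*)$ that has the same $\bar\alpha$ proves (A.8).

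*Step 4: the limit.* By Lemma A.1 and (A.6),

$$\|F_n(\tilde\alpha)-\operatorname{tr}(\Pi_{\tilde\alpha}\Sigma)\|_\nu\le C_\nu\tilde d^{1/2},\qquad \operatorname{tr}(\Pi_{\tilde\alpha}\Sigma)\ge2c\tilde d.$$

At most $Cd^q$ values of $\tilde\alpha$ have $\tilde d=d$. Taking $\nu$ large gives

$$P\{F_n(\tilde\alpha)<c\tilde d\ \text{for some }\tilde\alpha\text{ with }d_0\le\tilde d\le C\rho_n\}\le C/d_0.$$

With $\tilde\alpha'=0$ in (A.8), this shows that the selected $\tilde d$ is $O_p(1)$.

The central limit theorem and the law of large numbers give joint convergence of $F_n$ to $F$ on finite sets. The tail bound passes to $F$, so $F(\tilde\alpha)\to\infty$ almost surely as $\tilde d\to\infty$.

Distinct $\tilde\alpha$ give distinct projections. The difference of two values of $F$ is then a nonconstant polynomial in a nondegenerate Gaussian vector, and has no atoms. So $F+aJ$ has a unique minimizer almost surely, and (A.8) with tightness gives convergence in distribution. If $q>q_1$, any $\tilde\alpha\ne0$ has $P\{F(\tilde\alpha)+aJ(\tilde\alpha)<0\}>0$. This proves (i).

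If $a_n\to\infty$, then (A.8) and tightness force $\tilde\alpha=0$ with probability tending to one. Under the hypotheses of (iii) we have also shown that $\tilde\lambda=1$. The oracle property follows as in Theorem 1. If $a_n\not\to\infty$, apply (i) along a subsequence with a finite limit. ∎

**Proof of Theorem 4.** The irrelevant regressors play no role on $\Theta_n^0$, so we may take $q=q_1$ and $r=r_1$. Theorem 2 and its proof give the claims on degrees, and show that $\check N_l/k_n$ and $N_l^0/k_n$ tend to $\gamma_l(1)$. All estimates below are uniform on the localized set (A.6), for such $\alpha$.

Let $\dot A_s=\partial A/\partial\lambda_s$ at $\lambda=0$. Differentiating (A.1) gives

$$\dot A_sg=Pu_s+O(\|Pg-g\|)\to P_{\mathcal A}u_s.$$

By Lemma A.4,

$$\operatorname{tr}(\dot A_s\Sigma)=-\sum_z\sum_{z'\sim_sz}\operatorname{tr}\{G_z^{-1}G_{z'}G_z^{-1}E(BB^T\sigma^21_z)\}=-k_n\{w_s+o(1)\}.$$

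Put $D=A-P$ and $\mu=n\lambda/k_n$. Then

$$\begin{aligned}\rho(\alpha,\lambda)-\rho(\alpha,0)&=n\|Dg\|^2+2\operatorname{tr}(D\Sigma)+\operatorname{tr}(D\Sigma D^*)\\&=\frac{k_n^2}{n}\{\mu^T\Gamma\mu-2w^T\mu+o(|\mu|+|\mu|^2)\}.\end{aligned}\tag{A.17}$$

We show that $nCV$ has the same expansion. The coefficients of $\hat g_\theta(\cdot,z)$ satisfy

$$\partial_s\hat\beta_z(\lambda)=\hat V_z^{-1}\sum_{z'}\partial_sL(z',z)\,\hat G_{z'}\{\hat\beta_{z'}(0)-\hat\beta_z(\lambda)\}.$$

By (A.4) and Lemma A.3, $\partial_s\hat g_\theta=Pu_s+o_p(1)$ in both the population and empirical norms. The residuals at $\lambda=0$ are empirically orthogonal to $\mathcal S_\alpha$. So moving from $0$ to $\lambda$ increases the residual sum of squares by $n\{\lambda^T\Gamma\lambda+o_p(|\lambda|^2)\}$.

The rest of $nCV$ is $\Lambda=\sum_i\hat e_i^2\{(1-\ell_i)^{-2}-1\}$. We have $\ell_i+|\partial_s\ell_i|\le CK/n$ and $\sum(\hat e_i-e_i)^2=o_p(n)$. Differentiation, (A.4) and the Cauchy–Schwarz inequality give

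$$\partial_s\Lambda=2T(\dot A_s)-4n^{-1/2}W\{(B^TG_Z^{-1}B)\,Pu_s\}+o_p(K).$$

By Lemma A.1, the second term is $O_\prec(Kn^{-1/2})$ and $T(\dot A_s)=\operatorname{tr}(\dot A_s\Sigma)+o_p(K)$. Integrating from $0$ to $\lambda$ gives (A.17) for $nCV$, with $o_p$ in place of $o$. Since $\Gamma$ is positive definite, both rescaled minimizers converge to $\mu^0$. ∎

## References

Agarwal, G. G. and Studden, W. J. (1980). Asymptotic integrated mean square error using least squares and bias minimizing splines. *Ann. Statist.* **8**, 1307-1325.

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *J. Econometrics* **47**, 359-377.

Barrow, D. L. and Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* **36**, 293-304.

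DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* **50**, 30-40.

Hall, P., Li, Q. and Racine, J. S. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Rev. Econom. Statist.* **89**, 784-789.

Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. *Ann. Statist.* **38**, 2282-2313.

Huang, J. Z. and Yang, L. (2004). Identification of non-linear additive autoregressive models. *J. Roy. Statist. Soc. Ser. B* **66**, 463-477.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* **15**, 958-975.

Lian, H. (2011). Semiparametric Bayesian information criterion for model selection in ultra-high dimensional additive models. arXiv:1107.4861.

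Ma, S. and Racine, J. S. (2013). Additive regression splines with irrelevant categorical and continuous regressors. *Statist. Sinica* **23**, 515-541.

Ma, S., Racine, J. S. and Yang, L. (2015). Spline regression in the presence of categorical predictors. *J. Appl. Econometrics* **30**, 705-717.

Nishii, R. (1984). Asymptotic properties of criteria for selection of variables in multiple regression. *Ann. Statist.* **12**, 758-765.

Ouyang, D., Li, Q. and Racine, J. S. (2009). Nonparametric estimation of regression functions with discrete regressors. *Econometric Theory* **25**, 1-42.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679-1706.

Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* **88**, 486-494.

Shibata, R. (1976). Selection of the order of an autoregressive model by Akaike's information criterion. *Biometrika* **63**, 117-126.

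Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13**, 689-705.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

Xue, L. (2009). Consistent variable selection in additive models. *Statist. Sinica* **19**, 1281-1296.

Zhou, S., Shen, X. and Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. *Ann. Statist.* **26**, 1760-1782.
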